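\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{The Quadratic Bound in Fast Dual Ascent:\\ A Proof Without Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast dual gradient methods for model predictive control rely on a quadratic
lower bound on the dual function. Giselsson showed that if the cost is strongly
convex with matrix $H$ and the dualized constraints have matrix $C$, then the
dual function is differentiable and every $\mathbf{L}\succeq CH^{-1}C^T$ gives
such a bound. The usual proofs go through the minimizer of the Lagrangian. We
prove the theorem from the definition of convexity, in two steps. Completing a
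square shows that the concave dual function becomes convex when a quadratic is
added. The difference quotients of these two functions then close in on a
linear function, which gives the gradient and the bound together. No minimizer,
optimality condition, subgradient, or integral is needed.
\end{abstract}

\section{Introduction}

Fast gradient methods applied to the dual problem have been proposed for
embedded model predictive control in \cite{Richter,Patrinos}, among others.
Each iteration replaces the dual function by a quadratic lower bound, and the
speed of the method depends on how well this bound fits. A bound with scalar
curvature follows from \cite[Theorem~1]{Nesterov}, and was sharpened for
quadratic costs in \cite[Theorem~7]{Richter}. The main theorem of
\cite[Section~4]{GisII} allows the curvature to be any matrix
$\mathbf{L}\succeq CH^{-1}C^T$. It also appears in \cite{GisI}, and the choice
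of $\mathbf{L}$ is studied further in \cite{GisBoyd}.

The theorem is an instance of the duality between strong convexity and
smoothness, of which we know three kinds of proof. The first compares the
optimality conditions at two minimizers of the Lagrangian
\cite{Nesterov,GisII,Zhou}. The second uses the calculus of conjugates and
proximal maps \cite{Moreau,BC}. The third, and shortest, uses the quadratic
growth of the Lagrangian around one minimizer. We recall it from the online
learning literature, see \cite{Shalev,KST}. All three rest on the existence of
a minimizer and on a consequence of its optimality.

In this paper, we prove the theorem at full strength without either. The ideas
that we combine are classical. The identity in Lemma~\ref{lem:convex} is a
matrix form of Moreau's relation between conjugates and envelopes, see
\cite[Proposition~9.b]{Moreau} and \cite[Theorem~2.1]{BC}. That two-sided
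curvature bounds force differentiability is known from \cite{LL,HUP}. The
closest work to our second step is \cite[Lemma~2.4 and Theorem~3.1]{WW}, where
differentiability and the quadratic bound are derived from difference
quotients. Our contribution is to reduce these ideas to a short proof that
invokes none of the cited results. Section~\ref{sec:compare} compares it with
the earlier proofs.

\section{Preliminaries and Notation}

\subsection{Notation}

The symmetric positive semidefinite and positive definite $n\times n$ matrices
form the sets $\mathbb{S}_+^n$ and $\mathbb{S}_{++}^n$, and $L\succeq M$ means
that $L-M$ is positive semidefinite. We write $\langle x,y\rangle=x^Ty$ and
$\|x\|_M^2=x^TMx$, also for singular $M$. The conjugate of $F$ is
$F^\star(y)=\sup_x\{y^Tx-F(x)\}$. A function with values in $\R\cup\{\infty\}$
is proper if it is finite somewhere, and closed if it is lower semicontinuous.
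The function $I_{\mathcal X}$ is $0$ on $\mathcal X$ and $\infty$ elsewhere.

\subsection{Preliminaries}

We use the notion of strong convexity from \cite{GisII}.

\begin{defn}
Let $H\in\mathbb{S}_{++}^n$. A differentiable $f:\R^n\to\R$ is \emph{strongly
convex with matrix $H$} if, for all $x,y\in\R^n$,
\begin{equation}
f(x)\geq f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_H^2.
\label{eq:strong}
\end{equation}
\end{defn}

In terms of $f_0:=f-\frac12\|\cdot\|_H^2$, inequality \eqref{eq:strong} reads
$f_0(x)\geq f_0(y)+\langle\nabla f_0(y),x-y\rangle$. So $f_0$ is the pointwise
maximum of its tangents, and is therefore convex.

We also record three immediate consequences of the definition of convexity.
Here $\psi$ is a real-valued function on $\R^k$.
\begin{enumerate}
\item[(P1)] If $\psi(\delta)=\inf_x\Psi(x,\delta)$ with $\Psi$ jointly convex,
then $\psi$ is convex. To see this, let $0<\theta<1$ and take the infimum over
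$x_1,x_2$ in
\[
\psi(\theta\delta_1+(1-\theta)\delta_2)\leq
\theta\Psi(x_1,\delta_1)+(1-\theta)\Psi(x_2,\delta_2).
\]
\item[(P2)] If $\psi$ is convex and $\psi(0)=0$, then $\psi(t\delta)/t$ is
nondecreasing in $t>0$, since $\psi(s\delta)\leq\frac{s}{t}\psi(t\delta)$ for
$0<s\leq t$.
\item[(P3)] If $\psi$ is both convex and concave, then it preserves convex
combinations, that is, it is affine.
\end{enumerate}

\section{Problem formulation}

The problem studied in \cite{GisII} is
\[
\begin{array}{ll}
\text{minimize} & f(x)+h(x)+g(Bx)\\
\text{subject to} & Ax=b,
\end{array}
\]
with $A\in\R^{m\times n}$, $B\in\R^{p\times n}$, and $b\in\R^m$. Write $y=Bx$
for the argument of $g$, and let $\nu=(\lambda,\mu)\in\R^k$, $k=m+p$, be
multipliers for $Ax=b$ and $Bx=y$. With $C=[A^T~B^T]^T$ and $c=(b,0)$, the dual
problem is to maximize $d(\nu)-g^\star(\mu)$, where
\begin{equation}
d(\nu):=-(f+h)^\star(-C^T\nu)-c^T\nu
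=\inf_x\left\{f(x)+h(x)+\nu^T(Cx-c)\right\}.
\label{eq:d}
\end{equation}
Below, $C\in\R^{k\times n}$ and $c\in\R^k$ may be arbitrary. The assumptions on
$g$ and on the rank of $A$ in \cite{GisII} are not needed, which leaves the
following.

\begin{assum}
\label{ass}
The function $f:\R^n\to\R$ is differentiable and satisfies \eqref{eq:strong}
for some $H\in\mathbb{S}_{++}^n$, and $h:\R^n\to\R\cup\{\infty\}$ is proper,
closed, and convex.
\end{assum}

\begin{rem}
\label{rem:finite}
The function $d$ is real-valued. Indeed, there is $x_0$ with $h(x_0)<\infty$,
so $d<\infty$. By lower semicontinuity, $h\geq h(x_0)-1$ on a closed ball of
some radius $r>0$ around $x_0$. Convexity along rays from $x_0$ then gives
$h(x)\geq h(x_0)-1-\|x-x_0\|_2/r$ for all $x$. Since $f$ grows at least
quadratically by \eqref{eq:strong}, we get $d>-\infty$.
\end{rem}

\section{Dual function properties}

Let $M:=CH^{-1}C^T\in\mathbb{S}_+^k$. The first step is to complete a square.

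\begin{lem}
\label{lem:convex}
Under Assumption~\ref{ass}, the function
$\delta\mapsto d(\nu+\delta)+\frac12\|\delta\|_M^2$ is convex for every
$\nu\in\R^k$.
\end{lem}

\begin{proof}
Insert $f=f_0+\frac12\|\cdot\|_H^2$ in \eqref{eq:d} and use
\[
\tfrac12\|x\|_H^2+\delta^TCx+\tfrac12\|\delta\|_M^2
=\tfrac12\|x+H^{-1}C^T\delta\|_H^2.
\]
This shows that $d(\nu+\delta)+\frac12\|\delta\|_M^2$ equals
\[
\inf_x\left\{f_0(x)+h(x)+\tfrac12\|x+H^{-1}C^T\delta\|_H^2
+\nu^TCx-c^T(\nu+\delta)\right\}.
\]
Each term in the braces is jointly convex in $(x,\delta)$, so (P1) applies.
\end{proof}

The second step gives the main theorem of \cite{GisII}.

\begin{thm}
\label{thm:main}
Under Assumption~\ref{ass}, the function $d$ is concave and differentiable, and
\begin{equation}
d(\nu_1)\geq d(\nu_2)+\langle\nabla d(\nu_2),\nu_1-\nu_2\rangle
-\tfrac12\|\nu_1-\nu_2\|_{\mathbf L}^2
\label{eq:bound}
\end{equation}
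for all $\nu_1,\nu_2\in\R^k$ and all $\mathbf L\in\mathbb{S}_+^k$ with
$\mathbf L\succeq CH^{-1}C^T$.
\end{thm}

\begin{proof}
As an infimum of affine functions, $d$ is concave. Fix $\nu$ and set
\[
u(\delta):=d(\nu+\delta)-d(\nu),\qquad
v(\delta):=u(\delta)+\tfrac12\|\delta\|_M^2.
\]
Then $u$ is concave, $v$ is convex by Lemma~\ref{lem:convex}, and
$u(0)=v(0)=0$. By (P2) for $-u$ and $v$,
\[
u(\delta)\leq\frac{u(t\delta)}{t}\leq\frac{v(t\delta)}{t}\leq v(\delta),
\qquad 0<t\leq1.
\]
The two quotients are monotone in $t$ and differ by $\frac t2\|\delta\|_M^2$,
so they have a common finite limit $\ell(\delta)$ as $t\downarrow0$. The first
is concave in $\delta$ and the second is convex, so $\ell$ is both. By (P3) and
$\ell(0)=0$, it is linear. Now $u\leq\ell\leq v$ says that
\[
-\tfrac12\|\delta\|_M^2\leq d(\nu+\delta)-d(\nu)-\ell(\delta)\leq0
\qquad\text{for all }\delta\in\R^k.
\]
Hence $d$ is differentiable at $\nu$ with
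$\langle\nabla d(\nu),\delta\rangle=\ell(\delta)$. Since $\mathbf L\succeq M$,
the left inequality with $\nu=\nu_2$ and $\delta=\nu_1-\nu_2$ gives
\eqref{eq:bound}.
\end{proof}

The rest of this section is not part of the proof. It connects the theorem to
the way it is used in \cite{GisII}.

\begin{rem}
\label{rem:gradient}
If $x^\star$ attains the infimum in \eqref{eq:d} at $\nu$, then
$d(\nu+\delta)-\delta^T(Cx^\star-c)$ is maximal at $\delta=0$. This gives the
formula $\nabla d(\nu)=Cx^\star-c$ used in the algorithms.
\end{rem}

\begin{rem}
As observed in \cite{GisII}, the condition on $\mathbf L$ cannot be weakened in
general. For $f=\frac12\|\cdot\|_H^2$ and $h=0$ we have
$d(\nu)=-\frac12\|\nu\|_M^2-c^T\nu$, and \eqref{eq:bound} holds for all
$\nu_1,\nu_2$ only if $\mathbf L\succeq M$.
\end{rem}

When the system dynamics are kept in $h$, smaller matrices are admissible. This
is shown in \cite{GisII}, for quadratic $f$ and $h=I_{Ax=b}$, by solving the
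KKT equations. Such a bound also follows by a change of variables.

\begin{cor}
Let $f$ be differentiable and satisfy \eqref{eq:strong} with
$H\in\mathbb{S}_+^n$. Let $h$ be proper, closed, convex, and infinite outside
$\{x_0+Zw:w\in\R^q\}$, where $Z^THZ\in\mathbb{S}_{++}^q$. Then $d$ is concave
and differentiable, and \eqref{eq:bound} holds whenever
$\mathbf L\succeq CZ(Z^THZ)^{-1}Z^TC^T$.
\end{cor}

\begin{proof}
Substitute $x=x_0+Zw$ in \eqref{eq:d}. As functions of $w$, $f(x_0+Zw)$ and
$h(x_0+Zw)$ satisfy Assumption~\ref{ass} with matrix $Z^THZ$. Apply
Theorem~\ref{thm:main} with $CZ$ and $c-Cx_0$ in place of $C$ and $c$.
\end{proof}

\section{Comparison with earlier proofs}
\label{sec:compare}

The proof in \cite{GisII} starts from the minimizer $x^\star(\nu)$ in
\eqref{eq:d} and obtains differentiability from Danskin's theorem. It bounds
$x^\star(\nu_1)-x^\star(\nu_2)$ using optimality conditions, monotonicity of
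$\partial h$, strong monotonicity of $\nabla f$, and the Cauchy--Schwarz
inequality. This yields an inequality for $\nabla d$, which a further lemma
turns into \eqref{eq:bound}. The proof in \cite{Zhou} follows a similar route,
with biconjugation and uniqueness of subgradients in place of Danskin's
theorem. The proof in \cite{BC} is brief, but it quotes biconjugation, Moreau's
decomposition, and the differentiability of the Moreau envelope. The last of
these already contains the differentiability claim of Theorem~\ref{thm:main}.
None of these steps occurs in our proof.

The closest competitor is the quadratic growth proof. After an estimate as in
Remark~\ref{rem:finite}, it needs two preparatory results. The first is that the
infimum in \eqref{eq:d} is attained at some $x^\star$, which takes a compactness
or completeness argument. The second is
\[
f(x)+h(x)+\nu^T(Cx-c)\geq d(\nu)+\tfrac12\|x-x^\star\|_H^2,
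\]
which takes the optimality condition for a nonsmooth problem or a limit along
segments. One then adds $\delta^T(Cx-c)$, completes a square, and compares with
the value at $x^\star$. If the two results are quoted, that proof is about as
long as ours. The simplification is that both are removed, and only the
one-line observations (P1)--(P3) take their place. The one existence statement
behind our argument is that a bounded monotone function of a real variable has
a limit. In its favor, the growth proof extends directly to non-Euclidean norms
and yields Remark~\ref{rem:gradient} along the way. Neither is part of
Theorem~\ref{thm:main}.

Attainment is not used implicitly either. Closedness of $h$ enters only in
Remark~\ref{rem:finite}, so the proof applies unchanged to any proper convex $h$
for which $d$ is finite. For example, let $f(x)=\frac12x^2$,
$h=I_{(0,\infty)}$, $C=1$, and $c=0$. Then $d(\nu)=-\frac12\min(\nu,0)^2$, and
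no minimizer exists for $\nu\geq0$.

\section{Conclusions}

We have proved the matrix quadratic bound of \cite{GisII}, including concavity
and differentiability of the dual function, directly from the definitions. The
matrix $CH^{-1}C^T$ appears because it completes the square in the Lagrangian.
The derivative of the dual function is then the linear function enclosed
between a concave and a convex function, and the gap between these two is the
quadratic term in the bound.

\end{document}
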